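# Beyond Finitely Many Examples: Deciding Unrealizability of Single-Invocation LIA and Guard-Finite CLIA Synthesis Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a syntax-guided synthesis (SyGuS) problem with a single-invocation Presburger specification has a solution. Hu, Cyphert, D'Antoni and Reps showed that this is decidable on finitely many examples, for grammars over linear integer arithmetic (LIA) and over its extension with conditionals (CLIA). We replace the examples by any Presburger-definable set of inputs. Realizability remains decidable whenever the comparisons generated by the grammar define only finitely many subsets of this set. This condition is itself decidable, and it holds for every LIA grammar and for every finite example set. When it fails, realizability becomes undecidable once input variables and integer productions may be added, even with no new comparisons. For quantifier-free specifications, we also prove that realizability is NEXP-complete for LIA grammars on all inputs, and PSPACE-complete for CLIA grammars on finitely many examples.

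## 1 Introduction

A program synthesizer searches a space of programs for one that meets a specification. In *syntax-guided synthesis* (SyGuS) [2], a regular tree grammar gives the space, and the specification is a formula that must hold on all inputs. A problem without a solution is *unrealizable*. Enumeration cannot establish unrealizability when the space is infinite, and in general no algorithm can [5].

Hu et al. [12] found an important decidable case. Given a single-invocation problem over an LIA or CLIA grammar and a *finite* set $E$ of inputs, they decide whether some term is correct on $E$. A negative answer proves the original problem unrealizable. However, as they point out, some unrealizable LIA problems are realizable on every finite $E$. Their theorem therefore does not decide the original problem, even for LIA.

This paper removes the restriction to finitely many inputs. We summarize a grammar by the coefficients of its terms, rather than by their outputs. The obstacle is that coefficients multiply universally quantified inputs, so the correct coefficient vectors need not form a Presburger set. We express correctness by constraints saying that an integer lies outside a monoid with unknown generators, and we prove that such constraints have solutions of bounded size whenever they have solutions at all.

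Call a comparison generated by a grammar $G$ a *guard*. For a Presburger set $D$ of inputs, call $(G,D)$ *guard-finite* if the guards define only finitely many subsets of $D$. For single-invocation Presburger specifications, the contributions are as follows.

**(1)** Realizability on $D$ is decidable for every guard-finite CLIA pair $(G,D)$, and guard-finiteness is decidable (Theorem 6.3). Finite $D$ gives the theorem of [12]. Grammars without guards give a decision procedure for LIA on *all* inputs (Theorem 5.5).

**(2)** Guard-finiteness is the exact boundary in the following sense. For every pair that is not guard-finite, realizability is undecidable over the problems that add input variables and integer productions to it, but no guards (Theorem 6.4). Single invocation is also needed: two calls of the synthesized function make LIA undecidable (Proposition 6.5).

**(3)** For quantifier-free specifications, the CLIA problem with examples solved in [12] is PSPACE-complete (Theorem 7.2), and the LIA problem on all inputs is NEXP-complete (Theorem 7.3).

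The results are theoretical, and we report no implementation. Earlier work is compared in §8.

## 2 Illustrative Examples

*LIA problems on all inputs.* Suppose that a grammar generates functions $f=ax_1+bx_2-t$, and that the specification requires $f\ne0$ whenever $x_1,x_2\ge0$. A term is correct exactly when
$$t\notin\mathbb Na+\mathbb Nb .$$
For $b=a+1$ and $a\ge2$, the largest such $t$ is $a^2-a-1$. The correct triples $(a,b,t)$ thus do not form a Presburger set. We can still tell whether the grammar produces one, as three instances suggest.

- Let $a=2$, $b=3$, and let $t\ge2$ be arbitrary. A constant generator makes the condition Presburger. This instance is unrealizable, although a large $t$ satisfies any finite set of examples.
- Let $b=a+1$ and $t=3a+5$, with $a\ge1$ arbitrary. The ratios $t/a$ and $t/b$ are bounded, so only finitely many equations $t=n_1a+n_2b$ matter. None holds identically, so every large $a$ gives a solution.
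- Let $a>0>b$. The condition is then $\gcd(a,b)\nmid t$, which can be studied one prime at a time.

In §5 we reduce the general problem to these three situations.

*CLIA problems on all inputs.* The guards $ax<0$ with $a\ge1$ all define the same set. They split $\mathbb Z$ into two cells, and every term built with them is affine on each cell. A term can then be summarized by two coefficient vectors.

The guards $x<\ell$ with $\ell\in\mathbb N$ behave differently. A specification can force such a threshold to equal a coefficient $c_1$ of the term. It can then require $xc_2\ge c_3$ for $x\ge c_1$, and $(x+1)c_2\le c_3$ for $0\le x<c_1$. For positive coefficients, this says $c_1c_2=c_3$. In §6 we find such thresholds in every pair that is not guard-finite.

## 3 Background

### 3.1 Grammars and Synthesis Problems

A *CLIA grammar* $G$ has a finite set $N$ of nonterminals, each of integer or Boolean sort, and an integer start symbol $S$. Its productions use the integer-valued symbols Plus, Minus, Num$(c)$, Var$(x_i)$ and IfThenElse, and the Boolean-valued symbols And, Not and LessThan. An *LIA grammar* uses only the first four. Each production applies one symbol to nonterminals; nested and infix right-hand sides are abbreviations. A *term of $X$* is a tree derivable from $X$, and $e(x)$ is the value of $e$ at $x\in\mathbb Z^n$. Truth values are $0$ and $1$. Numbers are written in binary.

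**Definition 3.1.** A single-invocation problem is a pair $sy=(\psi,G)$, where $\psi(y,x)$ is a Presburger formula. A *domain* is a nonempty Presburger set $D\subseteq\mathbb Z^n$. The problem $sy^D$ is *realizable* if some term $e$ of $S$ satisfies $\psi(e(x),x)$ for all $x\in D$.

**Definition 3.2.** A *guard* of $G$ is a term of some nonterminal whose root is LessThan. The pair $(G,D)$ is *guard-finite* if the sets $\{x\in D: g(x)=1\}$, for guards $g$, form a finite family. A *cell decomposition* is a partition of $D$ into finitely many nonempty Presburger sets on each of which every guard is constant.

### 3.2 Semi-Linear Sets

A *linear set* has the form $c_0+\mathbb Np_1+\dots+\mathbb Np_m$, with base $c_0$ and periods $p_i$. A *semi-linear set* is a finite union of linear sets. Presburger arithmetic is decidable, and its definable sets are effectively the semi-linear sets [9]. We use four further results.

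- **(F1)** An existential Presburger formula for the Parikh image of a context-free grammar can be computed in polynomial time [22].
- **(F2)** Consider linear systems in $d$ variables with $\ell$-bit coefficients. The following objects can be chosen with entries of bit length polynomial in $d+\ell$, however many constraints there are [20, Chs. 5, 10, 17]:
  - a rational solution, if one exists;
  - for equations with an integer solution, one such solution and a basis of the lattice of homogeneous integer solutions;
  - for inequalities, the bases and common periods of linear sets whose union is the set of integer solutions.
- **(F3)** A nonnegative integer combination of vectors in $\mathbb Z^d$ with entries of absolute value at most $K$ is such a combination of at most $2d\log_2(4dK)$ of them [8].
- **(F4)** Integer feasibility in $d$ variables is decidable in time $d^{O(d)}$ times a polynomial in the input length [13].

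## 4 Summarizing a Grammar by Coefficient Vectors

In this section, we describe the integer terms of a grammar once the behavior of their conditions is given. The construction adapts the masked nonterminals of [12] from outputs to coefficients.

Fix $k\ge1$, and let $\beta$ assign a set $\beta(B)\subseteq\{0,1\}^k$ to each Boolean nonterminal $B$. A *$\beta$-skeleton* of an integer nonterminal $X$ is derived like a term, except that the condition $B$ of each IfThenElse is replaced by a vector from $\beta(B)$. Resolving every conditional by its $j$-th bit leaves an affine function $x\mapsto c_j\cdot(1,x)$. The *vector* of the skeleton is $(c_1,\dots,c_k)\in(\mathbb Z^{n+1})^k$. Let $V_\beta(X)$ be the set of these vectors.

**Lemma 4.1.** *The set $V_\beta(X)$ is effectively semi-linear. Moreover, there is $K=2^{\mathrm{poly}(|G|+k)}$, independent of $\beta$, such that $V_\beta(X)$ is a union of linear sets with these properties:*

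1. *there are at most $\log_2K$ periods, and the entries of the base and periods have absolute value at most $K$;*
2. *each $c_0+\sum_i\lambda_ip_i$ is the vector of a skeleton with at most $K(1+\sum_i\lambda_i)$ nodes.*

*Proof.* Define a context-free grammar $G_\beta$ with nonterminals $X^\sigma$, for $\sigma\in\{0,1\}^k\cup\{0,-1\}^k$. Products of vectors in the table are componentwise.

| Production of $G$ | Productions of $G_\beta$ |
|---|---|
| $X\to\mathrm{Plus}(Y,Z)$ | $X^\sigma\to Y^\sigma Z^\sigma$ |
| $X\to\mathrm{Minus}(Y,Z)$ | $X^\sigma\to Y^\sigma Z^{-\sigma}$ |
| $X\to\mathrm{IfThenElse}(B,Y,Z)$ | $X^\sigma\to Y^{\sigma b}Z^{\sigma(\mathbf 1-b)}$, for $b\in\beta(B)$ |
| $X\to$ a leaf computing $a\cdot(1,x)$ | $X^\sigma\to$ the terminal $(\sigma_1a,\dots,\sigma_ka)$ |

Derivation trees from $X^{\mathbf 1}$ correspond to skeletons of $X$, and the vector of a skeleton is the sum of the terminals. The first claim follows from (F1).

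For the second, we use the pumping decomposition behind Parikh's theorem (cf. [17]). The support of $\sigma$ can only shrink along a path, so a path carries at most $h=2(k+1)|N|$ distinct labels. Given a derivation tree, take a lowest node that has a proper descendant with the same label. Its subtree has fewer than $2^{h+1}$ nonterminal nodes. Remove the context between the two nodes, which we call a *pump*. Repeat until no path repeats a label. The remaining tree also has fewer than $2^{h+1}$ nonterminal nodes.

Now go through the pumps in reverse order of removal, and reinsert only those that bring a new label. At most $2^{k+1}|N|$ pumps are reinserted. The resulting tree $t_0$ contains the root label of every pump, so every pump can be inserted into it any number of times. The original vector is the sum of the terminals of $t_0$ plus a nonnegative combination of the sums of the pumps. By (F3), polynomially many different pumps suffice. ∎

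## 5 Proving Unrealizability of LIA SyGuS Problems on All Inputs

In this section, we first prove a small-solution theorem for the constraints met in §2. We then use it to decide every problem for which a cell decomposition is known.

### 5.1 Avoidance Systems

A *form* is an affine function with integer coefficients. Its *height* is the largest absolute value of a coefficient, including the constant term. We write $f^\circ$ for the linear part of $f$.

**Definition 5.1.** An *avoidance system* in unknowns $w\in\mathbb Z^d$ is a finite conjunction of inequalities $f(w)\ge0$ and constraints
$$t(w)\notin\mathbb Na_1(w)+\dots+\mathbb Na_m(w),$$
where $f$, $t$ and the *generators* $a_i$ are forms, and $m\ge0$. Replacing $\mathbb N$ by $\mathbb Z$, with $m\ge1$, gives a *lattice constraint*.

### 5.2 Solving Lattice Constraints

**Lemma 5.2.** *A satisfiable conjunction of lattice constraints has a solution whose bit length is polynomial in the bit length $s$ of the conjunction.*

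*Proof.* Write $\nu_p$ for the $p$-adic valuation, with $\nu_p(0)=\infty$. A lattice constraint holds exactly when some prime $p$ satisfies $\nu_p(t)<\nu_p(a_i)$ for all $i$. Fix a solution $\lambda^*\in\mathbb Z^r$, and choose one such prime for each constraint.

Regard the forms as linear in $z=(z_0,\dots,z_r)$, and put $z^*=(1,\lambda^*)$. Let $\Phi$ consist of the nonzero forms that occur, together with the coordinates $z_0,\dots,z_r$. Let $\Delta\ge2$ bound the absolute values of all minors of the coefficient matrix of $\Phi$, with $\log\Delta$ polynomial in $s$. Put $e=(r+1)(1+\lfloor\log_2\Delta\rfloor)$.

Fix a chosen prime $p$, and write $\nu(f)=\nu_p(f(z^*))$. We construct a prime $q$ and a point $z\in\mathbb Q^{r+1}$ such that, for all $f,g\in\Phi$:

- (a) $\nu(f)<\nu(g)$ implies $\nu_q(f(z))<\nu_q(g(z))$;
- (b) $\nu(f)<\infty$ implies $\nu_q(f(z))<e$;
- (c) $\nu_q(z_0)=0$, and $\nu_q(z_i)\ge0$ for all $i$.

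Scan $\Phi$ in order of decreasing $\nu$, and select a basis greedily. Number it so that $\nu(f_0)\le\dots\le\nu(f_r)$. Each $f\in\Phi$ has an expansion $\sum_i\gamma_if_i$ that uses only basis forms with $\nu(f_i)\ge\nu(f)$. Each $\gamma_i$ is a quotient of two minors. Let $\ell(f)$ be the least $i$ with $\gamma_i\neq0$, and let $\kappa$ be the largest $p$-adic valuation of a nonzero minor. Then
$$\nu(f_{\ell(f)})-\kappa\ \le\ \nu(f)\ \le\ \nu(f_{\ell(f)}).\tag{1}$$

*Case $p>\Delta$.* Here $\kappa=0$, so $\nu(f)=\nu(f_{\ell(f)})$. Since $\nu(z_0)=0$ is the least valuation, we can reorder the basis forms of valuation $0$ so that $\ell(z_0)=0$. Take any prime $q>\Delta$, and define $z$ by $f_i(z)=q^i$. All nonzero $\gamma_i$ are $q$-adic units, so $\nu_q(f(z))=\ell(f)$. This gives (a)–(c).

*Case $p\le\Delta$.* Take $q=p$. Cut the list of basis forms of finite valuation into blocks, wherever two consecutive valuations differ by more than $\kappa$. Define $z$ by $f_i(z)=p^{-e_i}f_i(z^*)$. Here $e_i$ is constant on each block, is $0$ on the first, and makes each gap between blocks exactly $\kappa+1$. Basis forms that vanish at $z^*$ are kept at zero, so every form of $\Phi$ that vanishes at $z^*$ vanishes at $z$.

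For any other $f\in\Phi$, put $\ell=\ell(f)$. Split the expansion of $f$ into the part in the block of $f_\ell$ and the rest. At both $z^*$ and $z$, the rest has greater valuation than $f_\ell$. By (1), the first part has valuation $\nu(f)$ at $z^*$, and hence $\nu(f)-e_\ell$ at $z$. Thus $\nu_p(f(z))=\nu(f)-e_\ell$, and (1) also holds at $z$.

Consequently, two forms whose indices $\ell$ lie in the same block are shifted equally. Two forms whose indices lie in different blocks are strictly ordered as their blocks are, at both points. All comparisons of valuations are therefore preserved. The form $z_0$ has least valuation, so its index lies in the first block. This gives (a) and (c). By (1) applied to $z_0$, we have $\nu(f_0)\le\kappa$. All finite valuations at $z$ are thus at most $\kappa+r(\kappa+1)<e$, which is (b).

At most $s$ primes were chosen. By Bertrand's postulate, their primes $q$ can be taken distinct and at most $2^s\Delta$. By (c), each $z/z_0$ has a residue modulo $q^e$. The Chinese remainder theorem gives an integer point $(1,\lambda)$ of polynomial bit length with all these residues. By (a) and (b), each constraint is witnessed at $\lambda$ by its prime $q$. ∎

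### 5.3 Solving Avoidance Systems

**Theorem 5.3.** *A satisfiable avoidance system of bit length $s$ in $d\ge1$ unknowns has a solution of bit length polynomial in $s(8d)^d$. In particular, satisfiability is decidable.*

*Proof.* Assume $s\ge d$, and fix a solution $w^*$.

*Step 1: a subspace through $w^*$.* Let $A(H)\subseteq\mathbb Q^d$ be the common zero set of all forms of height at most $H$ that vanish at $w^*$. Put $H_0=2^s$ and $H_{i+1}=H_i^{8d}$. The affine spaces $A(H_i)$ are nonempty and decreasing, so $A(H_i)=A(H_{i+1})$ for some $i\le d$. Write $H=H_i$ and $A=A(H)$.

We have $\log_2H\le s(8d)^d$. Call a number or vector *small* if its bit length is bounded by a fixed polynomial in $\log H$. We construct a small solution.

By Cramer's rule, $A$ contains a point $w'$ with $\|w'\|_\infty\le d!\,H^d$. A form of height $h$ then satisfies $|f(w')|\le hH^{2d}$. In particular, a generator that is constant on $A$ has absolute value at most $H^{3d}$ there.

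*Step 2: a direction.* Let $F$ be the set of all forms of height at most $H^{5d}$. Suppose that $f\in F$ is not constant on $A$. The form $f-f(w^*)$ vanishes at $w^*$ but not on $A=A(H^{8d})$, so its height exceeds $H^{8d}$. Hence
$$|f(w^*)|>H^{8d}-H^{5d}\ge H^{7d}\ge|f(w')|.$$
It follows that $v=w^*-w'$ satisfies, for all $f\in F$,
$$f^\circ(v)=0\ \text{ if $f$ is constant on $A$},\qquad \operatorname{sgn}f^\circ(v)=\operatorname{sgn}f(w^*)\ \text{ otherwise}.\tag{2}$$
After scaling, the strict inequalities in (2) can be written as $\pm f^\circ(v)\ge1$. By (F2), and after clearing denominators, (2) has a small integer solution. From now on $v$ denotes this solution. It is parallel to $A$, because the forms defining $A$ belong to $F$.

*Step 3: three kinds of constraint.* Generators that vanish at $w^*$ vanish on $A$, so we delete them. Call a constraint *mixed* if its generators take both signs at $w^*$. A submonoid of $\mathbb Z$ with elements of both signs is a group. Thus $w^*$ satisfies the corresponding lattice constraint, which implies the mixed constraint at every point.

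In each remaining constraint, negate $t$ and all $a_i$ if necessary, so that the generators are positive at $w^*$. Call the constraint *anchored* if some generator is constant on $A$, and *free* otherwise.

Consider an anchored constraint, say with $a_1=g$ on $A$, where $0<g\le H^{3d}$. At an integer point of $A$ with positive generators, $g$ copies of $a_i$ can be traded for $a_i$ copies of $g$. The constraint therefore fails there exactly when one of the forms
$$t-\sum_{i\ge2}n_ia_i\qquad(0\le n_i<g)$$
is nonnegative and divisible by $g$. These forms have height at most $sH^{3d+1}\le H^{5d}$, so they belong to $F$.

Let $Q_0$ be the product of the constants $g$, one for each anchored constraint. It is small. We have shown the following.

> ($\ast$) If $w\in A\cap\mathbb Z^d$ satisfies $w\equiv w^*\pmod{Q_0}$ and gives every form of $F$ the same sign as $w^*$ does, then $w$ satisfies all inequalities and all anchored constraints.

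*Step 4: a base point.* Reduce $w^*$ modulo $Q_0$ and apply (F2) to the equations of $A$. This gives
$$A\cap(w^*+Q_0\mathbb Z^d)=w_0+\mathbb Zu_1+\dots+\mathbb Zu_r,$$
with small vectors, where $u_1,\dots,u_r$ is a basis of the direction space of $A$. This set contains $w^*$. Lemma 5.2, applied in these coordinates, gives a small point $w_1$ of the set that satisfies the lattice versions of all mixed constraints.

For each mixed constraint, choose a small positive integer that divides every $a_i(w_1)$ but not $t(w_1)$. One can take the gcd of the $a_i(w_1)$, or $|t(w_1)|+1$ if they are all zero. Let $Q$ be $Q_0$ times the product of these integers. Every $w\equiv w_1\pmod Q$ satisfies the mixed constraints.

*Step 5: the solution.* Put $\rho=2dH\|v\|_\infty+1$ and $T=s(\rho+1)^s$, both small. Choose a small positive integer $M$ such that
$$\Big|f\Big(w_1+Q\sum_i\mu_iu_i\Big)\Big|<QM/2\qquad\text{for all }f\in F,\ \mu\in\{0,\dots,T\}^r .$$
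For these $\mu$, consider the small points
$$w(\mu)=w_1+Q\Big(Mv+\sum_i\mu_iu_i\Big)\in A .$$
By (2), every $f\in F$ has the same sign at $w(\mu)$ as at $w^*$. If $f$ is not constant on $A$, then also $|f(w(\mu))|>QM/2$. By ($\ast$) and Step 4, only free constraints can fail at $w(\mu)$.

Suppose that one fails, so that $t=\sum_in_ia_i$ at $w(\mu)$. There we have $a_i>QM/2$ and $|t|\le QM\rho/2$, so every $n_i\le\rho$. Over all free constraints, there are at most $T$ forms $t-\sum_in_ia_i$ with $0\le n_i\le\rho$. None vanishes at $w^*$. Since $\mu\mapsto w(\mu)$ maps $\mathbb Q^r$ onto $A$, each is a nonzero affine function of $\mu$. Their product is a nonzero polynomial of degree at most $T$, so it is nonzero at some $\mu\in\{0,\dots,T\}^r$. This $w(\mu)$ is a solution.

Finally, whether a given point is a solution is a Presburger question, so the bound gives decidability. ∎

### 5.4 Checking Unrealizability

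**Proposition 5.4.** *Given a single-invocation CLIA problem $sy$, a domain $D$ and a cell decomposition $D_1,\dots,D_k$, one can decide whether $sy^D$ is realizable.*

*Proof.* Choose points $x^{(j)}\in D_j$. Let $\beta(B)$ be the set of output vectors of the terms of $B$ on these points. Testing $b\in\beta(B)$ is a problem with finitely many examples and start symbol $\mathrm{IfThenElse}(B,1,0)$. It is decidable by [12], or by the independent Theorem 7.2 below.

Every Boolean term is constant on each cell. Hence every term of $S$ has a $\beta$-skeleton, and every $\beta$-skeleton of $S$ comes from a term. If the skeleton has vector $c$, the term computes $c_j\cdot(1,x)$ on $D_j$.

For each $j$, write the set of violations
$$W_j=\{(1,x,y):x\in D_j,\ \neg\psi(y,x)\}$$
as a finite union of linear sets $(z_0,y_0)+\sum_i\mathbb N(v_i,y_i)$, with $z_0,v_i\in\mathbb Z^{n+1}$. The graph of $c_j\cdot(1,x)$ misses such a set exactly when
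$$y_0-c_j\cdot z_0\ \notin\ \sum_i\mathbb N\,(c_j\cdot v_i-y_i).\tag{3}$$
Thus $sy^D$ is realizable exactly when some $c\in V_\beta(S)$ satisfies all constraints (3). For each linear component of $V_\beta(S)$, substitute its parametrization for $c$ and require the parameters to be nonnegative. This gives finitely many avoidance systems, which Theorem 5.3 decides. ∎

An LIA grammar has no guards, so $D$ itself is a single cell.

**Theorem 5.5.** *Realizability is decidable for LIA grammars with single-invocation Presburger specifications, on every domain $D$, including $D=\mathbb Z^n$.*

## 6 Proving Unrealizability of CLIA SyGuS Problems on Infinite Domains

In this section, we give a procedure that finds either a cell decomposition or an infinite family of thresholds. We begin with comparisons of affine functions, and then handle guards that contain conditionals.

### 6.1 Affine Guards

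Let $C\subseteq\mathbb Z^{n+1}$ be semi-linear, and let $R\subseteq\mathbb Z^n$ be Presburger. Put $R_c=\{x\in R:c\cdot(1,x)<0\}$. A *ladder* is a quadruple $(c,p,z,v)$ of integer vectors with
$$c+\mathbb Np\subseteq C,\qquad z+\mathbb Nv\subseteq\{1\}\times R,\qquad p\cdot v=0,\qquad(c\cdot v)(p\cdot z)<0 .$$

A family of predicates *contains thresholds on $R$* if there are a ray $x^{(0)}+\mathbb Nu\subseteq R$ and a truth value $\varepsilon$ with the following property. For every $\ell\in\mathbb N$, some member has value $\varepsilon$ at $x^{(0)}+mu$ exactly for the $m\in\mathbb N$ with $m<\ell$. Such a family defines infinitely many subsets of $R$.

**Lemma 6.1.** *The family $\{R_c:c\in C\}$ is either finite or contains thresholds on $R$. One can decide which, and compute a list of its members or a suitable ray and truth value.*

*Proof.* *A ladder gives thresholds.* Scale $p$ and $v$ by positive integers so that $c\cdot v=-p\cdot z=a\ne0$. Then
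$$(c+lp)\cdot(z+mv)=c\cdot z+a(m-l).$$
So there are $\varepsilon$ and $m_0\in\mathbb Z$ such that the comparison has value $\varepsilon$ exactly when $m<l+m_0$. After moving the start of the ray to $z+|m_0|v$, every threshold in $\mathbb N$ occurs.

*Without a ladder, the family is finite.* It suffices to consider one linear component $Z=z_0+\sum_i\mathbb Nv_i$ of $\{1\}\times R$. Split $C$ into finitely many linear sets on which each $c\cdot v_i$ has constant sign (negative, zero or positive). Fix one such set $L$, with base $c_0$, and put $\alpha_i=c_0\cdot v_i$. For each period $p$ of $L$, the number $\pi_i=p\cdot v_i$ is zero or has the sign of $\alpha_i$. We show that $L$ defines finitely many subsets of $Z$.

Suppose first that no $\alpha_i$ is negative. If $\alpha_i>0$, then each period satisfies $\pi_i>0$ or $p\cdot z_0\ge0$, since otherwise $(c_0,p,z_0,v_i)$ is a ladder. Hence there is $K$ with $c\cdot(z_0+Kv_i)\ge0$ for all $c\in L$ and all such $i$. The comparison at $z_0+\sum_i\mu_iv_i$ is then false as soon as one of these $\mu_i$ reaches $K$, and it does not depend on the other $\mu_i$. Finitely many points therefore determine it.

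If no $\alpha_i$ is positive, the same argument gives $c\cdot(z_0+Kv_i)<0$ whenever $\alpha_i<0$, with the same conclusion.

Now suppose that $\alpha$ has entries of both signs. Let $p$ be a period with $p\cdot z\ne0$ for some $z\in Z$. Choose $i$ with $\alpha_i(p\cdot z)<0$. Since there is no ladder, $\pi_i\ne0$, so $\pi_i$ has the sign of $\alpha_i$. Moving along $v_i$ shows that $p\cdot z$ takes both signs on $Z$. Repeating the argument shows that $\pi$ has entries of both signs.

If a nonnegative integer vector $\mu$ had $\pi\cdot\mu=0$ and $\alpha\cdot\mu\ne0$, then $\sum_i\mu_iv_i$ would give a ladder with a suitable $z\in Z$. The nonnegative integer vectors in $\pi^\perp$ span $\pi^\perp$, because $\pi$ has both signs. So $\pi$ is a multiple of $\alpha$, and the factor is positive.

Every period thus either vanishes on $Z$ or has $\pi$ a positive multiple of $\alpha$. For $c\in L$ we obtain
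$$c\cdot\Big(z_0+\sum_i\mu_iv_i\Big)=c\cdot z_0+\theta(c)\,(\alpha\cdot\mu),$$
where $\theta(c)\ge1$ and $c\cdot z_0/\theta(c)$ is bounded on $L$. As $\alpha\cdot\mu$ is an integer, only finitely many comparisons arise.

*The algorithm.* On a linear set $z_0+\sum_i\mathbb Nv_i$, we have $c\cdot z<0$ everywhere exactly when $c\cdot z_0<0$ and all $c\cdot v_i\le0$. The condition $c\cdot z\ge0$ is characterized similarly. Hence $\{c:R_c=P\}$ is effectively Presburger for every Presburger $P\subseteq R$. Given some members of the family, we can therefore find a new one or confirm that there is none. In parallel, enumerate quadruples and test each for being a ladder, which is a Presburger question. Exactly one of the two searches ends. ∎

### 6.2 Guards That Contain Conditionals

**Lemma 6.2.** *Given a CLIA grammar $G$ and a domain $D$, one can compute either a cell decomposition or a Boolean nonterminal whose guards contain thresholds on $D$.*

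*Proof.* We use skeletons with $k=1$. Let $R\subseteq D$ be a nonempty Presburger set, and let $\tau(B)\subseteq\{0,1\}$ for each Boolean nonterminal $B$. Call $(R,\tau)$ *admissible* if each value in $\tau(B)$ is the constant value on $R$ of some term of $B$. In that case, each vector of $V_\tau(X)$ is computed on $R$ by some term of $X$.

Run the following procedure, starting from $R=D$ with all $\tau(B)$ empty.

1. For each production $B\to\mathrm{LessThan}(Y,Z)$, apply Lemma 6.1 to $R$ and the set of differences $C=V_\tau(Y)-V_\tau(Z)$. Each $R_c$ is defined on $R$ by a guard of $B$. If thresholds are found, stop and report them.
2. Otherwise, partition $R$ into the nonempty atoms $R'$ of the finitely many sets $R_c$.
3. For each atom $R'$, enlarge $\tau$ to $\tau'$. Add the values on $R'$ of the guards from step 1, each to its nonterminal. Also add the values obtained from $\tau$ by one And or Not production.
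4. If $\tau'=\tau$, output $R'$ as a cell. Otherwise, recurse on $(R',\tau')$.

Admissibility is preserved. Each recursive call enlarges $\tau$, so the depth is at most $2|N|$. The branching is finite, so the procedure terminates.

Suppose that $R'$ is output. We claim that each term of a Boolean nonterminal $B$ is constant on $R'$ with value in $\tau(B)$, and that each term of an integer nonterminal $X$ agrees on $R'$ with a vector of $V_\tau(X)$. We argue by structural induction. For integer symbols, combine the skeletons of the arguments, using the value of the condition in the case of IfThenElse. For And and Not, use $\tau'=\tau$. A LessThan term agrees on $R'$ with some $R_c$ from step 1. It is therefore constant on $R'$, with value in $\tau'(B)=\tau(B)$. So if no thresholds are reported, the output is a cell decomposition. ∎

### 6.3 Checking Unrealizability

**Theorem 6.3 (Main theorem).** *Given a CLIA grammar $G$ and a Presburger domain $D$, it is decidable whether $(G,D)$ is guard-finite. Given a guard-finite pair $(G,D)$ and a single-invocation Presburger specification $\psi$, it is decidable whether $(\psi,G)^D$ is realizable.*

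*Proof.* Apply Lemma 6.2. Thresholds show that the pair is not guard-finite. A cell decomposition shows that it is, since each guard defines a union of cells. In the latter case, apply Proposition 5.4. ∎

### 6.4 The Limits of Decidability

An *extension* of $(G,D)$ has a domain $D\times\mathbb Z^m$. Its grammar adds to $G$ new integer nonterminals, including a new start symbol, together with their productions. It has exactly the same guards as $G$.

**Theorem 6.4.** *Fix a CLIA grammar $G$ and a domain $D$. Realizability of single-invocation Presburger specifications over the extensions of $(G,D)$ is decidable if and only if $(G,D)$ is guard-finite.*

*Proof.* Extensions of a guard-finite pair are guard-finite, so Theorem 6.3 applies to them. For any other pair, Lemma 6.2 gives a nonterminal $B$ with thresholds along a ray $x^{(0)}+\mathbb Nu\subseteq D$.

It is undecidable whether a system of equations of the shapes $c_i=1$, $c_i+c_j=c_l$ and $c_ic_j=c_l$ has a solution in positive integers $c_1,\dots,c_r$ [19]. Given such a system, add inputs $w_1,\dots,w_r$. Add an LIA nonterminal $L$ that generates exactly the functions $2^r\sum_ic_iw_i$ with all $c_i\ge1$. The new start production is
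$$S'\to L+\sum_{i=1}^r\mathrm{IfThenElse}(B,2^{i-1},0),$$
with the branches exchanged if $\varepsilon=0$.

The output is uniquely of the form $y=2^rh+\sum_i2^{i-1}b_i$ with $b_i\in\{0,1\}$. Here $h=c\cdot w$, and $b_i$ records whether the $i$-th condition has value $\varepsilon$. The bits $b_i$ do not depend on $w$.

Let $\mathbf e_i$ denote the unit vectors. Whenever $x=x^{(0)}+mu$ with $m\ge0$, the specification requires:

1. for each $i$: if $w=\mathbf e_i$, then $b_i=1\leftrightarrow m<h$;
2. for each equation $c_i=1$: if $w=\mathbf e_i$, then $h=1$;
3. for each equation $c_i+c_j=c_l$: if $w=\mathbf e_i+\mathbf e_j-\mathbf e_l$, then $h=0$;
4. for each equation $c_ic_j=c_l$: if $w=m\mathbf e_j-\mathbf e_l$ and $b_i=0$, then $h\ge0$; and if $w=(m+1)\mathbf e_j-\mathbf e_l$ and $b_i=1$, then $h\le0$.

This is a Presburger formula in $(y,x,w)$. Clause 1 says that $b_i=1$ exactly for $m<c_i$. Given this, clause 4 says that $c_ic_j\ge c_l$ and $c_ic_j\le c_l$. A correct term therefore solves the system. Conversely, a solution of the system gives a correct term, by taking a guard with threshold $c_i$ as the $i$-th condition. ∎

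Theorem 6.4 concerns a class of extensions. It does not assert undecidability for each individual grammar that is not guard-finite.

**Proposition 6.5.** *For LIA grammars on all inputs, realizability is undecidable if the specification may be a Boolean combination of linear constraints in $u$, $w$, $f(u)$ and $f(w)$.*

*Proof.* Use the grammar of all integer affine functions of $r$ variables. Require $f(u)=0$ for $u=0$, and $f(u)\ge1$ for $u=\mathbf e_i$. Then $f(w)=c\cdot w$ with $c$ positive. Express the linear equations as in clauses 2 and 3 above. Express $c_ic_j=c_l$ by
$$\big(u=\mathbf e_i\ \wedge\ w=f(u)\,\mathbf e_j-\mathbf e_l\big)\ \to\ f(w)=0 .\qquad∎$$

## 7 The Cost of Proving Unrealizability

In this section, specifications are Boolean combinations of linear inequalities.

### 7.1 CLIA Problems with Examples

Let $E=\{x^{(1)},\dots,x^{(k)}\}$. Two terms are *equivalent* if they agree on $E$. The *Boolean depth* of a term is the largest number of Boolean nodes on a path from its root.

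**Lemma 7.1.** *Every term of a nonterminal is equivalent to a term of the same nonterminal with Boolean depth at most $(k+1)^2|N|$.*

*Proof.* Take a smallest equivalent term, and fix a derivation of it. Let $u_1,u_2,\dots$ be the Boolean nodes on a path, from the top. Call an example *live* at $u_i$ if flipping the value of $u_i$ on that example changes the value of $u_1$. The live sets shrink along the path, so there are at most $k+1$ of them.

If the path has more than $(k+1)^2|N|$ Boolean nodes, then some $k+2$ of them share a nonterminal and a live set $J$. Consider the $k+1$ contexts between consecutive ones. On each example of $J$, such a context acts as the identity or as negation. It therefore acts on $\mathbb F_2^J$ by adding a fixed vector. Some nonempty subfamily of these $k+1$ vectors sums to zero.

Delete the corresponding contexts. The result is still derivable. The value at the topmost of the $k+2$ positions is unchanged on $J$, and its value outside $J$ does not affect $u_1$. We obtain a smaller equivalent term, a contradiction. ∎

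**Theorem 7.2.** *Realizability of single-invocation CLIA problems with quantifier-free specifications on a finite example set is PSPACE-complete.*

*Proof.* *Upper bound.* We first show that a realizable problem has a solution with $2^{\mathrm{poly}}$ nodes, where poly denotes a polynomial in the input length. For each production $B\to\mathrm{LessThan}(Y,Z)$, add a nonterminal whose only production is $\mathrm{Minus}(Y,Z)$.

The outputs of a skeleton on $E$ are linear in its vector. Prescribing their signs, or the truth values of all atoms of $\psi$ on all examples, thus gives a linear system of polynomial size. By Lemma 4.1 and (F2), there is $K'=2^{\mathrm{poly}}$, independent of $\beta$, with the following property. If a $\beta$-skeleton of a nonterminal meets such a prescription, then so does one with at most $K'$ nodes.

We claim that a Boolean term of Boolean depth at most $i$ has an equivalent term of the same nonterminal with at most $(3K')^i$ nodes. For And and Not, this follows by induction. For $\mathrm{LessThan}(e_1,e_2)$, let $\beta$ collect the output vectors of Boolean terms of Boolean depth less than $i$. Replace the skeleton of $\mathrm{Minus}(e_1,e_2)$ by one with at most $K'$ nodes and the same signs. Then fill in its conditions by induction.

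Apply the same replacement to the skeleton of a solution, preserving the atoms of $\psi$. By Lemma 7.1, the resulting solution has $2^{\mathrm{poly}}$ nodes. The outputs of all its subterms therefore have polynomial bit length.

A nondeterministic machine now guesses the output vector of the solution and checks $\psi$. It keeps a stack of obligations, each consisting of a nonterminal and an output vector. It discharges an obligation by guessing a production and output vectors for the children, checking them locally, and pushing the children. If the largest child is handled last, the stack height is logarithmic in the size of the term. Polynomial space suffices, and Savitch's theorem removes the nondeterminism.

*Lower bound.* Take a quantified Boolean formula with variables $p_1,\dots,p_m$, in prefix order, and clauses $C_1,\dots,C_k$. Introduce an input $x_\ell$ for each literal $\ell$. Example $j$ sets $x_\ell=-1$ if $\ell\in C_j$, and $x_\ell=0$ otherwise. Let $g_\ell$ be the guard $x_\ell<0$. Expressing $\vee$ by And and Not, use the productions
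$$\begin{aligned}
B_i&\to g_{p_i}\vee B_{i+1}\ \mid\ g_{\neg p_i}\vee B_{i+1}&&\text{if $p_i$ is existential},\\
B_i&\to(g_{p_i}\vee B_{i+1})\wedge(g_{\neg p_i}\vee B_{i+1})&&\text{if $p_i$ is universal},
\end{aligned}$$
together with $B_{m+1}\to 0<0$ and $S\to\mathrm{IfThenElse}(B_1,1,0)$.

The terms of $B_1$ correspond to the strategies of the existential player. By induction, a term is true on example $j$ exactly when every play of its strategy satisfies $C_j$. The specification $y=1$ is thus realizable on the examples exactly when the formula is true. ∎

### 7.2 LIA Problems on All Inputs

**Theorem 7.3.** *Realizability of single-invocation LIA problems with quantifier-free specifications on $\mathbb Z^n$ is NEXP-complete. The upper bound also holds for CLIA problems supplied with a cell decomposition given by Boolean combinations of linear inequalities.*

*Proof.* *Upper bound.* We follow Proposition 5.4. By (F2), the sample points have polynomial bit length, so Theorem 7.2 computes $\beta$ in exponential time.

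Each $W_j$ is a union of exponentially many sets, each defined by a system of inequalities of polynomial size. By (F2), there are exponentially many constraints (3), each of exponential size. By Lemma 4.1, any vector of $V_\beta(S)$ lies in a linear subset with polynomially many periods and with entries of polynomial bit length. The resulting avoidance system has $s=2^{\mathrm{poly}}$ and $d=\mathrm{poly}$. By Theorem 5.3, a realizable problem has a correct vector $c\in V_\beta(S)$ of exponential bit length.

Guess $c$. The grammar $G_\beta$ has exponential size, so by (F1) and (F2), membership in $V_\beta(S)$ can be verified in nondeterministic exponential time. To verify correctness, add the equation $y=c_j\cdot(1,x)$ to each system describing $W_j$, and check that no integer solution exists. These systems have $n+1$ variables, so (F4) does this in exponential time.

*Lower bound.* Deciding Presburger sentences $\exists y\,\forall x_1\dots\forall x_n\,\varphi(y,x)$ over $\mathbb N$, with $\varphi$ quantifier-free, is NEXP-hard [10]. Such a sentence is true exactly when the grammar $S\to S+1\mid0$ realizes the specification $\big(\bigwedge_ix_i\ge0\big)\to\varphi(y,x)$. ∎

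We claim no complexity bound for computing a cell decomposition from the grammar.

## 8 Related Work

*Unrealizability in SyGuS.* The closest work is that of Hu et al. [12], which builds on the reduction to program reachability in [11]. We take from it the use of semi-linear summaries, the pushing of negations to the leaves, and the masking of nonterminals by Boolean vectors. Its corrigendum repairs the star operation on semi-linear sets, which our proofs do not use. Semantics-guided synthesis [16] and unrealizability logic [15] handle richer languages, but they do not give decision procedures for the classes studied here.

*Decidability in program synthesis.* Caulfield et al. [5] classify SyGuS over several theories. Their §7 remarks that synthesis of arbitrary integer affine expressions is decidable by Presburger quantifier elimination. Substituting an affine template, however, produces products of unknown coefficients and quantified inputs. Proposition 6.5 shows that the remark fails when two invocations are allowed. Theorem 5.5 proves decidability for one invocation and any LIA grammar. Kim [14] places synthesis for a Turing-complete language in the arithmetical hierarchy. Akshay et al. [1] study synthesis from Presburger specifications without a prescribed grammar.

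*Extensions of Presburger arithmetic.* Decidability of lattice constraints alone follows from the results of Bel'tyukov [3] and Lipshitz [18] on addition and divisibility. The plan of solving prime by prime and combining the answers, used in Lemma 5.2, comes from that line of work. Défossez et al. [7] use it to bound solutions of gcd constraints. Parametric Presburger arithmetic [4] allows multiplication by one parameter. Avoidance systems allow any number of parameters, but only one equation per constraint involves them as multipliers.

*Commutative grammars and decomposability.* The bound on path labels in Lemma 4.1 is in the spirit of Chistikov et al. [6], who cut a run at the last reset of each counter. Guard-finiteness resembles monadic decomposability [21], which asks whether a relation has finitely many distinct rows. Our relation $c\cdot(1,x)<0$ is bilinear, so procedures for Presburger relations do not apply to it directly.

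## References

1. S. Akshay, A. R. Balasubramanian, S. Chakraborty, G. Zetzsche. Presburger functional synthesis: complexity and tractable normal forms. KR 2025.
2. R. Alur et al. Syntax-guided synthesis. FMCAD 2013.
3. A. P. Bel'tyukov. Decidability of the universal theory of natural numbers with addition and divisibility. *J. Soviet Math.* 14, 1980.
4. T. Bogart, J. Goodrick, K. Woods. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. *Discrete Analysis*, 2017.
5. B. Caulfield, M. N. Rabe, S. A. Seshia, S. Tripakis. What's decidable about syntax-guided synthesis? arXiv:1510.08393.
6. D. Chistikov, C. Haase, S. Halfon. Context-free commutative grammars with integer counters and resets. *Theoret. Comput. Sci.* 735, 2018.
7. R. Défossez, C. Haase, A. Mansutti, G. A. Pérez. Integer programming with GCD constraints. SODA 2024.
8. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34, 2006.
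9. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
10. E. Grädel. Dominoes and the complexity of subclasses of logical theories. *Ann. Pure Appl. Logic* 43, 1989.
11. Q. Hu, J. Breck, J. Cyphert, L. D'Antoni, T. Reps. Proving unrealizability for syntax-guided synthesis. CAV 2019.
12. Q. Hu, J. Cyphert, L. D'Antoni, T. Reps. Exact and approximate methods for proving unrealizability of syntax-guided synthesis problems. PLDI 2020, 1128–1142, with corrigendum; arXiv:2004.00878.
13. R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 1987.
14. J. Kim. Program synthesis is $\Sigma^0_3$-complete. arXiv:2405.16997.
15. J. Kim, L. D'Antoni, T. Reps. Unrealizability logic. POPL 2023.
16. J. Kim, Q. Hu, L. D'Antoni, T. Reps. Semantics-guided synthesis. POPL 2021.
17. E. Kopczyński, A. W. To. Parikh images of grammars: complexity and applications. LICS 2010.
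18. L. Lipshitz. The Diophantine problem for addition and divisibility. *Trans. Amer. Math. Soc.* 235, 1978.
19. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
20. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
21. M. Veanes, N. Bjørner, L. Nachmanson, S. Bereg. Monadic decomposition. *J. ACM* 64, 2017.
22. K. N. Verma, H. Seidl, T. Schwentick. On the complexity of equational Horn clauses. CADE 2005.
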